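# Co-Training Halfspaces at the Label Cost of the Simpler View via Tukey Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The two views in a co-training problem are rarely equally complex. Under weak dependence, the reduction of co-training to online learning uses a number of labels that is independent of the error, but proportional to the *larger* of the two mistake bounds. We ask whether an efficient learner can pay only for the *simpler* view.

For halfspaces it can. If the views are linearly separable in $\mathbb R^d$ and $\mathbb R^n$, then $\min\{d,n\}+2$ random labeled examples of each class suffice to learn both halfspaces to any accuracy in polynomial time. The algorithm makes no adaptive queries and needs no margin, centering or symmetry. If just one view has margin $\gamma$, then $O(1/\gamma^2)$ examples of each class suffice.

For reductions to online learning it cannot. Suppose one view is accessed through a black-box online learner with mistake bound $M$. Then $\tilde\Omega(\min\{M,1/\epsilon\})$ label queries are necessary, even if the other view is a halfspace in $\mathrm{polylog}(M)$ dimensions and the views are conditionally independent.

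## 1. Introduction

Learning a halfspace in $\mathbb R^d$ to error $\epsilon$ takes about $d/\epsilon$ random labeled examples, and labels are often the most expensive part of a data set. Co-training (Blum & Mitchell, 1998) reduces this cost when every example has two views, each of which determines the label. Correct classifiers for the two views agree on all examples, and agreement can be measured without labels.

The standard assumption that makes agreement informative is *$\lambda$-weak dependence*: given the label, the views are drawn independently with probability at least $\lambda$, and are otherwise arbitrarily correlated. Under this assumption, unlabeled data determine the target up to sign (Blum & Mansour, 2017). All labels after the first are therefore spent on saving computation.

Diakonikolas et al. (2024) gave a general way to spend them. They run an online learner on each view and query examples on which the two learners disagree. This takes $\tilde O(M/\alpha)$ labels, where $\alpha$ is the probability of the rarer class and $M$ bounds the mistakes of *both* learners.

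In applications the two mistake bounds can be far apart. Ten clinical measurements may be paired with a scan that has a million features. Ignoring the scan costs a number of labels proportional to $1/\epsilon$. Using it through the reduction costs a label for every mistake made in a million dimensions. Nor can the small view simply label the large one, because under weak dependence its errors may be correlated with the large view. This leads to the following question:

*Can an efficient co-training algorithm use a number of labels that depends only on the simpler view, and neither on the other view nor on the error?*

### 1.1. Our Contributions

**Halfspaces Pay for the Simpler View.** Theorem 3.1 gives a positive answer for arbitrary halfspaces in $\mathbb R^d$ and $\mathbb R^n$. It uses $\min\{d,n\}+2$ labeled examples of each class, which can be collected by labeling the first $O(\min\{d,n\}/\alpha)$ examples of the stream. The larger dimension, the accuracy, the bit complexity and $\lambda$ affect only the running time and the unlabeled sample size. Corollary 3.7 replaces the dimension by the margin of one view.

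Even for $d=n$, this goes beyond the halfspace algorithms of Diakonikolas et al. (2024), which need adaptive queries and either a margin or a nearly symmetric marginal. Blum & Mansour (2017) asked whether halfspaces can be efficiently co-trained under weak dependence alone. Theorem 3.1 shows that they can with error-independent label complexity, although not with a single label.

**Black-Box Reductions Pay for the Harder View.** Theorem 4.2 shows that no such guarantee is possible when the harder view is accessed only through an online learner. The lower bound is unconditional, allows pool-based queries, and is tight up to polylogarithmic factors. The dependence on the larger mistake bound is thus inherent in reducing co-training to online classification.

### 1.2. Related Work

**Efficient Co-Training.** When $\lambda=1$, a weak predictor on one view acts as random label noise on the other (Blum & Mitchell, 1998), and halfspaces are efficiently learnable from one label (Balcan & Blum, 2010). For $\lambda<1$, Blum & Mansour (2017) use one label, assuming homogeneous halfspaces, a margin, and center of mass at the origin. Theirs is the closest algorithm to ours. Combining convex programming with a central point on the decision boundary goes back to their work, where such a point is given by assumption. We construct one from a few labels, in one view only.

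Balcan et al. (2004) use predictors with one-sided error to produce clean labels for the other view, an idea our last stage builds on. Forster transforms were used for co-training by Diakonikolas et al. (2024). We also claim no novelty for replacing a product of two weight vectors by a matrix variable.

**Label Savings in Other Models.** In multi-view regression, canonical correlation analysis reduces the effective dimension to at most that of the smaller view (Kakade & Foster, 2007), but the number of labels still grows polynomially in $1/\epsilon$. Bao et al. (2018) learn from conditionally independent same-class pairs. Dughmi & Pour (2026) prove label lower bounds for oracle-efficient learners in a single-view setting.

**Tukey Depth.** We certify that a point is central by placing it in the convex hulls of many disjoint samples, in the spirit of Tverberg (1966). Our lemma on random simplices combines the usual Helly argument for centerpoints with the counting theorem of Cover (1965).

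## 2. Notations and Preliminaries

An example is a pair $(x,z)\sim D$, and each of $x$ and $z$ determines its label $y\in\{\pm1\}$. Let $\alpha_y$ be the probability of label $y$, and let $\alpha=\min_y\alpha_y>0$. We write $D^y$ for $D$ conditioned on label $y$, and $D_i$, $D_i^y$ for the marginals on view $i$.

**Definition 2.1 (Weak Dependence).** $D$ is $\lambda$-weakly dependent if $D^y(x,z)\ge\lambda D_1^y(x)D_2^y(z)$ for all $x,z,y$.

In particular, given a first view $x$ of label $y$, the law of $z$ is pointwise at least $\lambda D_2^y$. The same holds with the views exchanged. Our algorithms are given $\alpha$ and $\lambda$, and lower bounds on them serve equally well.

**Definition 2.2 (Halfspace Instance).** The views $x\in\mathbb R^d$ and $z\in\mathbb R^n$ have rational coordinates of at most $L$ bits. Write $\bar x=(1,x)$ and $\bar z=(1,z)$. There are vectors $w,v$ with $y\langle w,\bar x\rangle>0$ and $y\langle v,\bar z\rangle>0$ on the support of $D$.

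The support is finite, so strictness is no restriction. By the standard size bound for solutions of linear systems, we may assume $1\le y\langle w,\bar x\rangle\le2^\Lambda$ on the support, for a known integer $\Lambda=\mathrm{poly}(d,L)$.

For a matrix $W$, let $W(x,z)=\bar x^\top W\bar z$. We say that $W$ *accepts* $(x,z)$ if $W(x,z)>0$, and *rejects* it otherwise. The matrix $wv^\top$ accepts exactly the pairs whose two labels agree. Rejection sets, and their complements, have VC dimension at most $\Delta=(d+1)(n+1)$.

**Definition 2.3 (Tukey Depth).** The depth of $p\in\mathbb R^d$ under a distribution $F$ is the infimum of $F(H)$ over closed halfspaces $H$ containing $p$.

**Fact 2.4** (VC bounds; see Anthony & Bartlett, 1999). *Fix a family of sets of VC dimension at most $k$, and $\zeta,\delta\in(0,1/2)$. Each of the following holds with probability at least $1-\delta$.*

1. *A sample of size $O((k\log(1/\zeta)+\log(1/\delta))/\zeta)$ meets every set in the family of mass at least $\zeta$.*
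2. *A sample of size $O((k+\log(1/\delta))/\zeta^2)$ estimates the mass of every set in the family within $\zeta$.*

## 3. Co-Training via Deep Points

**Theorem 3.1.** *Let $D$ be a $\lambda$-weakly dependent halfspace instance, with the views ordered so that $d\le n$. There is an algorithm that takes $d+2$ independent examples from each of $D^+$ and $D^-$, draws unlabeled examples from $D$, and runs in time $\mathrm{poly}(n,L,1/\alpha,1/\lambda,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it outputs halfspaces $h_1,h_2$ for the two views, each of error at most $\epsilon$.*

*In particular, it suffices to label the first $O((d+\log(1/\delta))/\alpha)$ examples of the stream.*

We first describe the idea. Linear programming easily finds a matrix that accepts all observed examples. The difficulty is that this matrix may accept every pair. We need one that also rejects a noticeable fraction of pairs whose views come from two independent examples.

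Suppose we knew a deep point $p$ on the decision boundary of the first view. Then $wv^\top$ satisfies the linear constraint $\bar p^\top W=0$. Under this constraint, every affine function $x\mapsto W(x,z)$ vanishes at $p$, so it is nonpositive on a set of noticeable mass. This holds for all $z$ at once, which is why the second view costs no labels.

The labels provide two deep points on opposite sides of the boundary, and we search the segment between them. The search locates the boundary only approximately. Constraints (L2) and (L3) in Algorithm 1 are a version of $\bar p^\top W=0$ that tolerates this error without a margin.

Finally, a rejected pair $(x,z')$ almost surely comes from two examples $(x,z)$ and $(x',z')$ with different labels. Then $(x',z)$ has different labels too, and by weak dependence these swapped pairs cover a whole product of classes. Algorithm 2 retrains on them.

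---

**Algorithm 1** DEEP-CO-TRAIN

1. Draw $N$ batches of $m$ unlabeled examples $(x_{ti},z_{ti})$, for $t\in[N]$ and $i\in[m]$. For each $y$, let $K^y$ be the convex hull of the first views of $d+1$ examples labeled $y$. By linear programming, find $a^y\in K^y$ and weights $\pi^y_{ti}\ge0$ such that $\bar a^y=\sum_i\pi^y_{ti}\bar x_{ti}$ for every $t$.
2. From fresh unlabeled examples, compute the function $s$ of Lemma 3.3. Draw another unlabeled sample $P$.
3. For each $\theta=2^{-\Lambda}(1+\kappa)^j$ with $0\le j\le\lceil2\Lambda/\kappa\rceil$, set $c=\bar a^++\theta\bar a^-$ and $\omega_{ti}=\pi^+_{ti}+\theta\pi^-_{ti}$. Consider the following linear system in $W$ and variables $e_{ti}\in[0,1]$:
   - **(L1)** $W(x,z)>0$ for all $(x,z)\in P$.
   - **(L2)** $e_{ti}\le\omega_{ti}\,s(z_{ti})\,W(x_{ti},z_{ti})$ for all $t,i$, and $\sum_{t,i}e_{ti}\ge\rho Nm$.
   - **(L3)** $s(z_{ti})\,c^\top W\bar z_{ti}\le\rho/4$ for all $t,i$.

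   Let $W_0$ be a solution for any feasible $\theta$.
4. Set $W_1=\mathrm{SWAP}(W_0)$ and $W_2=\mathrm{SWAP}(W_1)$.
5. Let $(x_0,z_0)$ be the unused positive example. Output $h_1(x)=+1$ iff $W_2(x,z_0)>0$, and $h_2(z)=+1$ iff $W_2(x_0,z)>0$.

**Algorithm 2** SWAP$(W)$

1. Start with $Q=\emptyset$. Repeat $J$ times: draw fresh independent examples $(x,z)$ and $(x',z')$, and if $W$ rejects $(x,z')$, add both $(x,z')$ and $(x',z)$ to $Q$.
2. Return a matrix $W'$ with $W'(\cdot,\cdot)\ge1$ on $P$ and $W'(\cdot,\cdot)\le-1$ on $Q$.

---

The analysis uses two lemmas, proved in Appendices A and B. The first supplies the deep points.

**Lemma 3.2.** *Let $F$ be a finitely supported distribution on $\mathbb R^d$. With probability at least $1-\delta$, the convex hull of $d+1$ independent samples from $F$ contains a point of depth at least $\delta/(18(d+1)^2)$.*

The second rescales the large view using only unlabeled data.

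**Lemma 3.3.** *Let $\nu=1/(8(n+1))$. From samples of $D_2$, one can compute in polynomial time a rational-valued function $s\ge0$ with the following property. With probability at least $1-\delta$, after multiplying $v$ by a positive scalar, we have $s(z)|\langle v,\bar z\rangle|\le1$ for all $z$, and the set $G=\{z:s(z)|\langle v,\bar z\rangle|\ge\nu\}$ has $D_2(G)\ge\nu$.*

*Proof of Theorem 3.1.* We prove failure probability $O(\delta)$, which suffices after rescaling $\delta$. Let $C$ be a large constant, and set
$$\beta=\frac{\alpha\delta}{18(d+1)^2},\qquad \rho=\frac{\lambda\nu}{2m},\qquad \tau=\frac{\rho}{4m},\qquad \kappa=\tau\nu,\qquad \zeta=\frac{\epsilon\delta\lambda^2\tau}{8}.$$
Choose integers
$$m\ge C\,\frac{d\log(1/\beta)+\log(N/\delta)}{\beta},\qquad N\ge C\,\frac{\Delta+\log(m/\delta)}{\tau^2},\qquad J\ge C\,\frac{\Delta\log(1/\zeta)+\log(1/\delta)}{\zeta}.$$
Since $N$ enters the first condition only logarithmically, all three can be taken polynomial. Put $\xi=\alpha\delta\lambda/J$, and choose $|P|$ as in Fact 2.4(1) for rejection sets of mass $\xi$. All the linear systems have polynomial size, and strict inequalities are handled by maximizing a slack. The running time follows.

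With probability $1-\delta$, every $W$ that accepts all of $P$ rejects a set of $D$-mass at most $\xi$. By weak dependence, every such $W$ satisfies
$$\sum_y\alpha_y\Pr_{D_1^y\times D_2^y}[W\text{ rejects}]\le\xi/\lambda.\tag{1}$$

We next check Step 1. Since $D_1\ge\alpha D_1^y$, Lemma 3.2 shows that with probability $1-2\delta$, each $K^y$ contains a point of depth at least $\beta$ under $D_1$. With probability $1-\delta$, every batch meets every closed halfspace of $D_1$-mass at least $\beta$. A point of depth at least $\beta$ then cannot be strictly separated from any batch, so it lies in the convex hull of each. Hence Step 1 is feasible.

Note that Step 1 does not look at second views, and that for every $\theta$ and $t$,
$$c=\sum_i\omega_{ti}\bar x_{ti}.\tag{2}$$

**Claim 3.4.** *Suppose Step 1 and Lemma 3.3 succeed. With probability at least $1-\delta$, the system (L1)–(L3) is feasible for some $\theta$ in the grid.*

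*Proof.* Let $\theta^*=\langle w,\bar a^+\rangle/|\langle w,\bar a^-\rangle|$. Each $a^y$ is a convex combination of points labeled $y$, so $\theta^*\in[2^{-\Lambda},2^\Lambda]$. Take a grid point $\theta\in[\theta^*,(1+\kappa)\theta^*]$, and scale $w$ so that $\langle w,\bar a^+\rangle=1$. Then
$$\theta\langle w,\bar a^-\rangle\le-1,\qquad|\langle w,c\rangle|\le\kappa.$$

In each batch $t$, some index has $\pi^+_{ti}\langle w,\bar x_{ti}\rangle\ge1/m$, and some index has $\theta\pi^-_{ti}\langle w,\bar x_{ti}\rangle\le-1/m$. Fix a label $y$ with $D_2^y(G)\ge\nu$. Then every batch has an index $i=i(t)$ of label $y$ with
$$\omega_{ti}|\langle w,\bar x_{ti}\rangle|\ge1/m.$$
Take the first such index.

Condition on $s$, the labeled examples, and all first views in the batches. This fixes the indices $i(t)$. The points $z_{t,i(t)}$ are now independent, and each lies in $G$ with probability at least $\lambda\nu$. By Hoeffding's inequality, with probability $1-\delta$ at least $\lambda\nu N/2=\rho Nm$ of them do. Set $e_{ti}=1$ at these positions and $e_{ti}=0$ elsewhere.

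Take $W=(m/\nu)\,wv^\top$. It is positive on every example, which gives (L1) and the constraints of (L2) with $e_{ti}=0$. Where $e_{ti}=1$, the right side of (L2) is at least $(m/\nu)(1/m)\nu=1$. The left side of (L3) is at most $(m/\nu)\kappa=\rho/4$. ∎

**Claim 3.5.** *With probability at least $1-\delta$, every $W$ that satisfies (L2) and (L3), for any $\theta$, rejects a pair from $D_1\times D_2$ with probability at least $\tau$.*

*Proof.* Fix $j\ne i$. The $N$ pairs $(x_{tj},z_{ti})$, $t\in[N]$, are independent draws from $D_1\times D_2$. By Fact 2.4(2) and a union bound over $(j,i)$, with probability $1-\delta$ each of these samples estimates all rejection probabilities within $\tau$.

By (L2), at least $\rho Nm/2$ positions $(t,i)$ have $e_{ti}\ge\rho/2$. At such a position, (2), (L2) and (L3) give
$$s(z_{ti})\sum_{j\ne i}\omega_{tj}W(x_{tj},z_{ti})\le\frac\rho4-\frac\rho2<0.$$
The weights are nonnegative, so $W$ rejects $(x_{tj},z_{ti})$ for some $j\ne i$. There are fewer than $m^2$ choices of $(j,i)$. One of them therefore yields a rejection in at least $\rho N/(2m)=2\tau N$ batches, and the claim follows. ∎

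To analyze Step 4, let $\sigma=\alpha_+\alpha_-$, and let $r_y(W)$ be the probability that $W$ rejects a pair from $D_1^y\times D_2^{-y}$.

**Claim 3.6.** *Fix $P$ and a matrix $W$ satisfying (1). With probability at least $1-3\delta$, $\mathrm{SWAP}(W)$ returns a matrix $W'$ that accepts all of $P$ and satisfies, for both $y$,*
$$\sigma r_y(W')\ge\sigma r_y(W)-\zeta,\qquad\lambda^2\sigma\,r_y(W)\,\bigl(1-r_{-y}(W')\bigr)\le\zeta.\tag{3}$$

*Proof.* By (1), the probability that any of the $J$ trials rejects a pair with equal labels is at most $J\xi/\lambda\le\delta$. Otherwise every pair in $Q$ has unequal labels, and a multiple of $wv^\top$ is feasible.

For a candidate $W'$, consider two events for a single trial:

- $E_1$: $W$ rejects $(x,z')$ and $W'$ accepts $(x,z')$.
- $E_2$: $W$ rejects $(x,z')$ and $W'$ accepts $(x',z)$.

As $W'$ varies, each ranges over a family of VC dimension at most $\Delta$. For the returned $W'$, neither event occurs in any trial. So with probability $1-2\delta$, both have mass at most $\zeta$.

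We have $\Pr[E_1]\ge\sigma(r_y(W)-r_y(W'))$, which gives the first inequality. For the second, condition on $x$ of label $y$ and $z'$ of label $-y$. Their partners $z$ and $x'$ are independent, and the law of $(x',z)$ is at least $\lambda^2D_1^{-y}\times D_2^y$. Hence $\Pr[E_2]\ge\sigma r_y(W)\cdot\lambda^2(1-r_{-y}(W'))$. ∎

We now finish the proof. Each of $W_0,W_1,W_2$ accepts $P$ and so satisfies (1). Since $\xi/\lambda\le\tau/2$, Claim 3.5 gives $\sigma(r_+(W_0)+r_-(W_0))\ge\tau/2$. Fix $y$ with $\sigma r_y(W_0)\ge\tau/4$. In particular, $\sigma\ge\tau/4$.

By (3), $\sigma r_y(W_1)\ge\tau/8$ and $r_{-y}(W_1)\ge1/2$. Thus $\sigma r_+(W_1)$ and $\sigma r_-(W_1)$ are both at least $\tau/8$. Applying (3) again,
$$1-r_\pm(W_2)\le\frac{8\zeta}{\lambda^2\tau}=\epsilon\delta.$$
By (1), $W_2$ rejects a pair from either $D_1^y\times D_2^y$ with probability at most $\xi/(\lambda\alpha)\le\epsilon\delta$.

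So on each of the four products $D_1^y\times D_2^{y'}$, the matrix $W_2$ decides whether $y=y'$ with error at most $\epsilon\delta$. The example $(x_0,z_0)$ is independent of $W_2$. Therefore $h_1$ and $h_2$ each have expected error at most $\epsilon\delta$, and Markov's inequality gives the guarantee. The statement about the stream follows from a Chernoff bound. ∎

The labels in Step 1 serve only to produce two convex sets, on opposite sides of the boundary, that contain deep points. A margin gives a cheaper way to do this. The resulting bounds have the form of the Perceptron and Winnow mistake bounds for the first view alone.

**Corollary 3.7.** *Let $D$ be a $\lambda$-weakly dependent halfspace instance, with any $d$ and $n$, such that $y\langle w,\bar x\rangle\ge\gamma$ on the support. The conclusion of Theorem 3.1 holds, in time also polynomial in $d$ and $1/\gamma$, with the following number of labeled examples of each class:*

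1. *$O(\log(2/\delta)/\gamma^2)$, if $\|w\|_2\le1$ and always $\|x\|_2\le1$;*
2. *$O(\log(2d/\delta)/\gamma^2)$, if $\|w\|_1\le1$ and always $\|x\|_\infty\le1$.*

*Proof.* Measure distances in the norm that bounds $x$. With probability $1-\delta$, each empirical class mean $\hat\mu^y$ is within $\gamma/4$ of the mean $\mu^y$ of $D_1^y$. In Step 1, let $K^y$ be the ball of radius $\gamma/2$ around $\hat\mu^y$. Then $y\langle w,\bar p\rangle\ge\gamma/2$ for all $p\in K^y$.

Let $\{p:\langle u,p\rangle\ge b\}$ contain $K^y$, where $u$ has dual norm one, and let $f$ be its $D_1^y$-mass. Then $b\le\langle u,\mu^y\rangle-\gamma/4$. If $f<1$, then $b>-1$, and so $\langle u,\mu^y\rangle\le b+f(1-b)\le b+2f$. In either case $f\ge\gamma/8$.

By Claim A.1, $K^y$ contains a point of $D_1$-depth at least $\beta:=\alpha\gamma/(8(d+1))$. Step 1 can take the point nearest to $\hat\mu^y$ in the intersection of the batch hulls. This is a convex quadratic or linear program, solvable exactly in polynomial time. Now $\theta^*\in[\gamma/4,4/\gamma]$, so we use $\Lambda=\lceil\log_2(4/\gamma)\rceil$. The rest of the proof is unchanged. ∎

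Theorem 3.1 also applies after any efficiently computable feature map on either view. Disjunctions, conjunctions and decision lists are halfspaces. A $k$-CNF or $k$-term DNF is a conjunction over $d^{O(k)}$ features. A union of $k$ intervals is a halfspace in $(x,\dots,x^{2k})$. Table 1 lists the consequences.

| Class of the simpler view | Diakonikolas et al. (2024) | This work |
|---|---|---|
| Halfspaces in $\mathbb R^d$ | $\tilde O(d^2\log(1/\epsilon))$, if homogeneous with a nearly symmetric marginal | $O(d/\alpha)$ |
| $\gamma$-margin halfspaces | $\tilde O(1/(\gamma^2\alpha))$ | $O(1/(\gamma^2\alpha))$ |
| Disjunctions, conjunctions | $\tilde O(d/\alpha)$ | $O(d/\alpha)$ |
| Decision lists of length $\ell$ | $\tilde O(d\ell/\alpha)$ | $O(d/\alpha)$ |
| $k$-CNF, $k$-term DNF | $\tilde O(d^{O(k)}/\alpha)$ | $d^{O(k)}/\alpha$ |
| Unions of $k$ intervals | $\tilde O(k^2\log(1/(\lambda\epsilon))+k/\alpha)$ | $O(k/\alpha)$ |

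*Table 1.* Label complexity for constant $\delta$. The middle column uses adaptive queries and needs both views in the listed class. The right column uses random labels, and the other view may be any halfspace.

These savings have a computational price. Algorithm 1 stores its sample and has a large polynomial running time, whereas the online reduction processes one example at a time. We also do not prove that linearly many labels in $d$ are necessary.

## 4. Co-Training beyond Halfspaces

Theorem 3.1 uses the linear structure of the harder view. We now show that an online learner for that view is not enough, even when the simpler view is still a halfspace.

**Definition 4.1 (Black-Box Co-Training).** The first view is labeled by a halfspace on $\{\pm1\}^d$. The second view lies in a known finite set and is labeled by a member of a class $H_2$. The algorithm accesses $H_2$ only through a deterministic online learner $\mathcal A$ with mistake bound $M$. A *call* gives $\mathcal A$ any labeled sequence, correct or not, together with a point, and returns its prediction.

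A $(T,q)$-algorithm draws at most $T$ unlabeled examples, makes at most $T$ calls, and queries at most $q$ of the drawn examples in any order. It outputs a deterministic hypothesis that may read both views and make $T$ calls per evaluation. All other computation is free.

**Theorem 4.2.** *There is a constant $C$ with the following property. Let $T\ge M\ge2$, $M\ge C\ln T$, $d\ge C\ln^5T$ and $\epsilon\le1/C$. Suppose a $(T,q)$-algorithm achieves error at most $\epsilon$ with probability at least $1/2$ on every instance with $\lambda=1$ and $\alpha=1/2$. Then*
$$q\ge\frac1C\min\Bigl\{\frac1\epsilon,\ \frac M{\ln T}\Bigr\}.$$

For example, take $T=\lceil M^{\ln M}\rceil$, $d=\Theta(\ln^{10}M)$ and $\epsilon\ge1/\mathrm{poly}(M)$. The first view has an efficient online learner with mistake bound $\mathrm{poly}(d)=\mathrm{polylog}(M)$ (Maass & Turán, 1994). Yet every polynomial-time black-box algorithm needs $\tilde\Omega(\min\{1/\epsilon,M\})$ labels. Up to polylogarithmic factors, nothing beats the better of two strategies: ignore the second view, or run the reduction of Diakonikolas et al. (2024).

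The proof is in Appendix C. In the hard instance, one coordinate of the first view predicts the label except with a small probability $\eta$. The exceptions are determined by a random direction, and about $1/\eta$ queries are needed to see one. The online learner reveals nothing until it receives $M$ distinct positive points with no error among them. A Gaussian comparison shows that guessing so many labels correctly is very unlikely, however the examples are selected.

Theorem 4.2 concerns reductions, and does not establish hardness for an explicit class $H_2$. We leave open which explicit classes other than halfspaces can serve as the harder view at no label cost. Parities are a natural first case.

# Supplemental Material

## A. Deep Points in a Random Simplex

This section proves Lemma 3.2. Throughout, $F$ is finitely supported on $\mathbb R^d$.

**Claim A.1.** *Let $0<\beta\le1/(d+1)$, and let $K$ be a nonempty compact convex set with no point of depth at least $\beta$. Then $K$ lies in a closed halfspace of mass less than $(d+1)\beta$.*

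*Proof.* Every point of $K$ lies in a closed halfspace of mass less than $\beta$. Since the support is finite, this halfspace can be enlarged to an open one of the same mass. By compactness, finitely many such open halfspaces $O_i$ cover $K$.

The convex sets $K\setminus O_i$ have empty intersection. By Helly's theorem, at most $d+1$ of the $O_i$ already cover $K$. The complement of their union is closed, convex, disjoint from $K$, and of mass greater than $1-(d+1)\beta$. A hyperplane strictly separating it from $K$ gives the required halfspace. ∎

**Fact A.2** (Cover, 1965). *For any sequence of $r$ points in $\mathbb R^d$, halfspaces cut out at most $2\sum_{i=0}^d\binom{r-1}i$ sets of indices.*

*Proof of Lemma 3.2.* Let $S$ be the sample, and put $B=\lceil8(d+1)/\delta\rceil\le9(d+1)/\delta$. Let $E$ be the event that $S$ lies in a closed halfspace of mass at most $1/(2B)$.

Draw $B$ further independent points. Given any $S$ for which $E$ holds, they all avoid a witnessing halfspace with probability at least $1/2$. In that case a halfspace cuts out exactly the first $d+1$ of the $B+d+1$ indices. By exchangeability, all index sets of size $d+1$ are equally likely to be cut out. Fact A.2 then gives
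$$\frac{\Pr[E]}2\le\frac{2\sum_{i=0}^d\binom{B+d}i}{\binom{B+d+1}{d+1}}\le\frac{4\binom{B+d}d}{\binom{B+d+1}{d+1}}=\frac{4(d+1)}{B+d+1}\le\frac\delta2.$$
The second inequality holds because $B\ge2d$, so each term of the sum is at least twice the previous one.

For $\beta=\delta/(18(d+1)^2)$ we have $(d+1)\beta\le1/(2B)$. By Claim A.1, if $\mathrm{conv}(S)$ has no point of depth at least $\beta$, then $E$ holds. ∎

## B. Rescaling the Second View

This section proves Lemma 3.3 by a standard use of the Forster transform.

**Fact B.1** (Diakonikolas et al., 2023, Proposition 7.1, with accuracy $1/2$). *Given a multiset $S$ of nonzero rational points in $\mathbb R^r$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $\ell\ge1$ and an invertible linear map $A:V\to\mathbb R^\ell$ such that:*

1. *$|S\cap V|\ge(\ell/r)|S|$.*
2. *The average of $(Ap)(Ap)^\top/\|Ap\|_2^2$ over $p\in S\cap V$ has all eigenvalues at least $1/(2\ell)$.*

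Both conditions can be checked, so repetition makes the failure probability at most $\delta/2$.

*Proof of Lemma 3.3.* Apply Fact B.1 to the points $\bar z$ of a sample from $D_2$. If $\bar z\notin V$, set $s(z)=0$. Otherwise let $s(z)$ be the power of two with $1/2<s(z)\|A\bar z\|_2\le1$.

There is a vector $v'\in\mathbb R^\ell$ with $\langle v,p\rangle=\langle v',Ap\rangle$ for all $p\in V$. It is nonzero because $V$ contains a sample point. Scale $v$ so that $\|v'\|_2=1$. Then $s(z)|\langle v,\bar z\rangle|\le1$ for all $z$.

Over the sample points in $V$, the ratio $\langle v,\bar z\rangle^2/\|A\bar z\|_2^2$ lies in $[0,1]$ and has mean at least $1/(2\ell)$. It is therefore at least $1/(4\ell)$ on at least a $1/(4\ell)$ fraction of them. So the set
$$G'=\{z:\ \bar z\in V,\ \ 4\ell\langle v,\bar z\rangle^2\ge\|A\bar z\|_2^2\}$$
has empirical mass at least $1/(4(n+1))=2\nu$.

This set is defined by two quadratic inequalities, and such sets have VC dimension $O(n^2)$. By Fact 2.4(2), a polynomial sample gives $D_2(G')\ge\nu$ with probability $1-\delta/2$. On $G'$ we have $s(z)|\langle v,\bar z\rangle|\ge1/(4\sqrt\ell)\ge\nu$, so $G'\subseteq G$. ∎

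## C. Lower Bound for Black-Box Co-Training

This section proves Theorem 4.2. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. For $t\ge1$ we have $\varphi(t)/(2t)\le\bar\Phi(t)\le\varphi(t)/t$, and for $t\ge0$ we have $\bar\Phi(t)\le e^{-t^2/2}$.

**Fact C.1** (Slepian, 1962). *Let $Z,Z'$ be centered Gaussian vectors with unit variances and $\mathbb E Z_iZ_j\le\mathbb E Z'_iZ'_j$ for all $i,j$. Then $\Pr[\max_jZ_j\le t]\le\Pr[\max_jZ'_j\le t]$ for every $t$.*

**Parameters.** Put $c_0=e^{-4}/6$. Let $C_0$ be a large constant, and take $C$ large compared with $C_0$. The hypotheses then force $T$ to be large. Set
$$\eta=C_0\max\{\epsilon,(\ln T)/M\},\qquad T_0=\lceil5/(c_0\eta)\rceil,\qquad\psi=1/(12\ln^2T).$$
Then $1/T\le\eta\le\bar\Phi(1)$, $T_0\le T$ and $T_0\epsilon\le0.1$. Define $t\ge1$ by $\bar\Phi(t)=\eta$. We have $t^2\le2\ln T$, and so $\psi t^2\le1/(6\ln T)$.

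**The instance.** The first view $x=(b,u)$ is uniform on $\{\pm1\}\times\{\pm1\}^{d-1}$. Draw $g\sim\mathcal N(0,I/(d-1))$ once, and let the label be
$$y=\mathrm{sign}(tb+\langle g,u\rangle).$$
Almost surely the argument never vanishes. The label is an odd function of $x$, so $\alpha=1/2$.

Let $R=T^3$. Draw a uniformly random bijection $\Pi:\{\pm1\}\times[R]\to[2R]$ once, and define $f(\Pi(y,r))=y$. The second view is $z=\Pi(y,r)$, with $r\in[R]$ uniform and independent of $x$. Thus $\lambda=1$. Let $H_2=\{f\}$.

The learner $\mathcal A$ looks at the first $M$ distinct points that its input sequence labels positive. If there are $M$ such points and $f$ is positive on all of them, the call is *unlocked*, and $\mathcal A$ predicts with $f$. Otherwise the call is *locked*, and $\mathcal A$ predicts $+1$ exactly on the points that the sequence labels positive. On a correctly labeled sequence, each mistake occurs while locked and reveals a new positive point. So the mistake bound is $M$.

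**Conditioning.** Draw in advance the $T$ training examples and $T_0$ independent test examples. Call all of them the *pool*, and write $x_j=(b_j,u_j)$ and $z_j=\Pi(y_j,r_j)$. Let $\mathcal E$ be the event that the $r_j$ are distinct and $|\langle u_i,u_j\rangle|\le\psi(d-1)$ for all $i\ne j$. Since $d\ge C\ln^5T$, Hoeffding's inequality and a union bound over at most $2T^2$ pairs give $\Pr[\mathcal E]\ge1-4/T$.

Condition on the algorithm's coins and on values of all $(x_j,r_j,z_j)$ satisfying $\mathcal E$. For every $g$, given the $x_j$ and distinct $r_j$, the $z_j$ form a uniformly random tuple of distinct points. Hence the conditioning does not change the law of $g$.

Given $g$ as well, $f$ outside the pool is a uniformly random labeling with a fixed number of positives, at most $R$, among at least $2R-2T$ points. So any $k$ fixed points outside the pool are all positive with probability at most $(2/3)^k$.

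**Claim C.2.** *For any $k$ fixed pool examples and any fixed guesses $\hat y_j$ of their labels, all guesses are correct with probability at most $T^{-3}+e^{-c_0\eta k}$.*

*Proof.* If $\hat y_j=y_j$, then $Z_j:=-\hat y_j\langle g,u_j\rangle\le t$. The $Z_j$ are standard Gaussians with pairwise correlations at most $\psi$. Apply Fact C.1 with $Z'_j=\sqrt\psi\,Y_0+\sqrt{1-\psi}\,Y_j$, where the $Y_j$ are independent standard Gaussians. With $t'=(t+1/t)/\sqrt{1-\psi}$, this gives
$$\Pr[\max_jZ_j\le t]\le\Pr[\sqrt\psi\,Y_0<-1/t]+(1-\bar\Phi(t'))^k.$$

The first term is at most $\exp(-1/(2\psi t^2))\le T^{-3}$. For the second, $\psi t^2\le1/2$ implies $t'\le(t+1/t)(1+\psi)\le t+2/t$. Therefore
$$\bar\Phi(t')\ge\frac{\varphi(t+2/t)}{6t}\ge\frac{e^{-4}\varphi(t)}{6t}\ge c_0\eta.\qquad∎$$

*Proof of Theorem 4.2.* Run the algorithm, and then evaluate its hypothesis on the test examples. This takes at most $2T^2$ calls in total.

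Compare this with an *ideal* execution, under the same budgets, in which a query of example $j$ returns $b_j$ and every call is treated as locked. After the conditioning, the ideal execution is fixed. The real execution is identical to it unless one of the following happens.

1. *An example queried in the ideal execution has $y_j\ne b_j$.* This has probability at most $q\eta$.
2. *A call of the ideal execution is in fact unlocked.* This requires a fixed set of $M$ points to be all positive. At least half of them lie inside the pool, or at least half lie outside. So for each call the probability is at most
$$T^{-3}+e^{-c_0\eta M/2}+(2/3)^{M/2}\le3T^{-3},$$
using Claim C.2, $\eta M\ge C_0\ln T$ and $M\ge C\ln T$. The total over all calls is at most $6/T$.

By Claim C.2, the $T_0$ ideal test predictions are all correct with probability at most $T^{-3}+e^{-5}$. Removing the conditioning, the real test predictions are all correct with probability at most $q\eta+11/T+e^{-5}$.

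On the other hand, the algorithm has error at most $\epsilon$ with probability at least $1/2$ on every instance. So its test predictions are all correct with probability at least $(1-T_0\epsilon)/2\ge0.45$. Since $T$ is large, $q\eta\ge0.4$. That is,
$$q\ge\frac{0.4}{C_0}\min\Bigl\{\frac1\epsilon,\ \frac M{\ln T}\Bigr\}.\qquad∎$$
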